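\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=3.2cm,right=3.2cm,top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}_0(\Omega)}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\newcommand{\caps}{\operatorname{cap}_s}
\numberwithin{equation}{section}

\begin{document}

\title{Sign changes in fractional relaxed Dirichlet problems: A uniform estimate and applications to sparse minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bfseries Abstract.}
We consider relaxed Dirichlet problems for the integral fractional Laplacian of order $s\in(0,1)$ with bounded right-hand side. In every ball in which the solution changes sign, it satisfies the interior oscillation bound of the equation without measure, uniformly over all capacitary measures. This is applied to minimization problems in $H^s$ with an $L^p$-penalty, $p\in(0,1)$. If $2s+p\le2$ and the smooth part of the objective has a derivative in $L^\infty$ at a local solution, then the positive and negative phases of that solution are separated by a gap of explicit width. If $2s+p>2$, the phases can touch. For sufficiently smooth objectives, which include tracking functionals with Lipschitz data, both free boundaries are then $C^{1,\vartheta}$ near all interior contact points outside a set of dimension at most $d-2$. For the same objectives and all $s,p\in(0,1)$, we determine the capacitary measure in the optimality system without sign conditions.
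\bigskip

{\bfseries Keywords.} Fractional Sobolev spaces, capacitary measures, monotonicity formula, $L^p$-functionals, two-phase free boundaries
\bigskip

{\bfseries MSC (2020) classification.} 49K30, 35R11, 35R35, 31A15

\section*{Introduction}
We investigate how solutions of fractional relaxed Dirichlet problems change sign, and we use the answer to describe sign-changing solutions of sparse minimization problems.

Let $W$ be the space of functions in $H^s(\R^d)$ that vanish outside a bounded Lipschitz domain $\Omega$. Given a capacitary measure $\mu$, the relaxed Dirichlet problem \cite{DM} asks for $w\in W\cap L^2_\mu(\Omega)$ with
\begin{equation}\label{eq:rel}
(w,v)_W+\int_\Omega wv\dd\mu=\langle f,v\rangle_W\qquad\forall v\in W\cap L^2_\mu(\Omega).
\end{equation}
Lentz \cite{L} proved that these measures are compact under $\gamma$-convergence. She deduced that local solutions $\bar w$ of the problem
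\begin{equation}\label{eq:P}
\min_{w\in W}\ F(w)+\frac\alpha2\|w\|_W^2+\beta\int_\Omega|w|^p\dd x
\end{equation}
from \cite{AW} solve a relaxed Dirichlet problem, whose measure is a $\gamma$-limit of the weights of a smoothing scheme. In \cite{L} this measure is expressed through $\bar w$ only under sign conditions, and only on a part of $\Omega$. The sign-changing case is left open \cite[Remark 4.9]{L}. The equality of the supports of $\bar w$ and of the torsion function of the measure is observed numerically \cite[Section 5.1]{L}.

Solutions of \eqref{eq:rel} need not be continuous. Nevertheless, Theorem \ref{tm:uniform} shows that a solution which changes sign in a ball $B$ of radius $\delta\le1$ satisfies
\begin{equation}\label{eq:main}
\|w\|_{L^\infty(B)}\le C(d,s)\,\|f\|_{L^\infty}\,\omega(\delta),\qquad
\omega(\delta):=\begin{cases}\delta^{2s}&\text{if }s<\frac12,\\ \delta\log(2/\delta)&\text{if }s=\frac12,\\ \delta&\text{if }s>\frac12.\end{cases}
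\end{equation}
This is the interior modulus of continuity for $\mu=0$. The estimate is false for $s=1$.

For problem \eqref{eq:P} with $p\in(0,1)$ we obtain the following alternative. If $2s+p\le2$ and $F'(\bar w)\in L^\infty(\Omega)$, then every change of sign passes through a band on which $\bar w$ vanishes (Theorem \ref{tm:sep}). Our lower bound for its width has the optimal power of $\beta$ when $s\ne\frac12$ and $2s+p<2$. If $2s+p>2$, then $\{\bar w>0\}$ and $\{\bar w<0\}$ can touch. Under a smoothness assumption on $F$, both sets have $C^{1,\vartheta}$ boundaries near the contact points in $\Omega$, including those with $\nabla\bar w=0$, up to a set of dimension at most $d-2$ (Theorem \ref{tm:reg}). Under the same assumption, Theorem \ref{tm:mu} answers both questions from \cite{L}. We treat only the integral inner product, and we do not decide whether the exceptional set can be non-empty.

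In free boundary terms, \eqref{eq:P} is a two-phase fractional Alt--Phillips problem. Non-negative minimizers were studied in \cite{Y,Wu}. Separation of phases is known at the end points of the range of $p$. For $p=0$ it was proved for minimizers in \cite{AP,A} and for almost minimizers in \cite{AS}. For $p=1$ and $s\le\frac12$ it was proved in \cite{ALP}, where the Alt--Caffarelli--Friedman formula \cite{ACF} is used in the case $s=\frac12$. Our separation proof needs no minimality and holds up to $\partial\Omega$. For $s=1$, regularity at two-phase points was shown in \cite{LP} for $d=2$, $p\in(0,1)$, and in \cite{DSV} for $p=0$.

The proof of \eqref{eq:main} uses a formula of Alt--Caffarelli--Friedman type for the extension of \cite{CS}, with Gaussian weights as in \cite{CK}. We reduce the sharp eigenvalue inequality behind it to that of Beckner, Kenig and Pipher by an averaging argument known from reaction-diffusion systems \cite{CHS}. The regularity proof uses the interaction between the positive and negative parts of $\partial_e\bar w$ in the second variation. In \cite{CSV} such a term gives $BV$ estimates. Here it drives a De Giorgi iteration, which shows that almost monotone solutions are monotone.

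Section \ref{sec:pre} contains the setting and the eigenvalue inequality, and Section \ref{sec:uniform} the proof of \eqref{eq:main}. Separation and its sharpness are treated in Section \ref{sec:sep}, and touching phases in Section \ref{sec:reg}. The capacitary measure is identified in Section \ref{sec:mu}.

\subsection*{Notation}
We fix $s,p\in(0,1)$ and $\alpha,\beta>0$, and put
\[a:=1-2s,\qquad \kappa:=\frac{2s}{2-p}\in(s,2s).\]
Then $\kappa p=2\kappa-2s$, and $\kappa\le1$ means $2s+p\le2$. We write $w^\pm:=\max(\pm w,0)$, and $\avg_Bw$ for the mean value over $B$. A function \emph{changes sign} in $B$ if neither $w^+$ nor $w^-$ vanishes a.e.\ in $B$. The positive constants $c,C$ may change from line to line.

\section{Fractional Sobolev spaces and extensions}\label{sec:pre}
Let $A:=(-\Delta)^s$, with kernel $K(x)=c_{d,s}|x|^{-d-2s}$, and let
\[\E(u,v):=\frac12\iint_{\R^{2d}}(u(x)-u(\xi))(v(x)-v(\xi))K(x-\xi)\dd x\dd\xi,\qquad\E(u):=\E(u,u).\]
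The space $W=\tilde H^s(\Omega)$ is the closure of $C_c^\infty(\Omega)$ for $(u,v)_W:=\int uv\dd x+\E(u,v)$. We use quasi continuous representatives. As in \cite{L}, $\M$ consists of the Borel measures that vanish on sets of capacity zero and are outer regular with respect to quasi open sets. A sequence in $\M$ $\gamma$-converges to $\mu$ if the solutions of \eqref{eq:rel} converge weakly to the solution for $\mu$, for every $f\in W^*$. For interior Schauder estimates for $A$ we refer to \cite[Chapter 2]{FR}.

Points of $\R^{d+1}_+$ are written $X=(x,y)$ with $y>0$. The traces of $V,\Phi$ on $\{y=0\}$ are denoted by $v,\varphi$. The Poisson extension $U$ of $u\in H^s(\R^d)$ solves $\operatorname{div}(y^a\nabla U)=0$ and satisfies $\|U\|_{L^\infty}\le\|u\|_{L^\infty}$. By \cite{CS} there is $c_s>0$ with
\begin{equation}\label{eq:ext}
c_s\int y^a\nabla U\cdot\nabla\Phi\dd X=\E(u,\varphi),\qquad c_s\int y^a|\nabla\Phi|^2\dd X\ge\E(\varphi)
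\end{equation}
for all $\Phi\in H^1(\R^{d+1}_+,y^a)$. For $\Phi$ with bounded support, this also holds if $u\in C^1(\R^d)$ grows at most like $|x|^\kappa$.

We use the measures $\mathrm d\nu:=y^ae^{-|X|^2/2}\dd X$ and $\mathrm d\nu_0:=e^{-|x|^2/2}\dd x$. Let $\|V\|_\nu$ be the norm of $L^2(\nu)$, let $D(V):=\|\nabla V\|_\nu^2$, and let $H$ be the Hilbert space on which both are finite.

\begin{lemma}\label{lm:H}
The embedding $H\hookrightarrow L^2(\nu)$ is compact, and the trace is bounded from $H$ to $L^2(\nu_0)$. If $\bar V(x)$ is the mean of $V(x,\cdot)$ with respect to $y^ae^{-y^2/2}\dd y$, then
\[\int\nabla V\cdot\nabla(V-\bar V)\dd\nu\ge2\|V-\bar V\|_\nu^2.\]
\end{lemma}
\begin{proof}
The products $P$ of Hermite polynomials in $x$ and Laguerre polynomials in $y^2/2$ form an orthogonal basis of $L^2(\nu)$. They satisfy $\int\nabla P\cdot\nabla\Phi\dd\nu=\deg P\int P\Phi\dd\nu$ for all $\Phi\in H$, which gives compactness. The expansion of $V-\bar V$ consists of the terms of $V$ that depend on $y$, and these have degree at least two. The trace bound follows by integration in $y$, since $y^{-a}$ is integrable near zero.
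\end{proof}

The next result is due to Beckner, Kenig and Pipher.

\begin{lemma}[{\cite[Section 2.4]{CK}}]\label{lm:BKP}
For two disjoint non-empty open subsets of $\R^d$, the first Dirichlet eigenvalues of $-\Delta+x\cdot\nabla$ in $L^2(\nu_0)$ have sum at least $2$.
\end{lemma}

For $s>\frac12$ the measure $\nu$ is not log-concave. The inequality still carries over, with the same constant.

\begin{proposition}\label{prop:FH}
There is $c_0=c_0(d,s,p)\in(0,1)$ such that every $V\in H$ with $\|V^+\|_\nu=\|V^-\|_\nu=1$ satisfies $D(V)\ge2$, and moreover
\[D(V)\ge2+c_0\qquad\text{or}\qquad\int|v|^p\dd\nu_0\ge c_0.\]
\end{proposition}
\begin{proof}
By Lemma \ref{lm:H}, $D$ attains its minimum under the two constraints. A multiple of $x_1$ shows that the minimum is at most $2$. Let $V$ be any minimizer. The constraints are $C^1$ with independent derivatives, so
\[\int\nabla V\cdot\nabla\Phi\dd\nu=\int g(V)\Phi\dd\nu\quad\forall\Phi\in H,\qquad g(t)=\lambda_+t^+-\lambda_-t^-.\]
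Testing with $V^\pm$ gives $\lambda_\pm=D(V^\pm)>0$. As $\lambda_++\lambda_-\le2$, we have $\lambda:=\max(\lambda_+,\lambda_-)<2$. Testing with $V-\bar V$, which is orthogonal to $g(\bar V)$, gives
\[2\|V-\bar V\|_\nu^2\le\int\big(g(V)-g(\bar V)\big)(V-\bar V)\dd\nu\le\lambda\|V-\bar V\|_\nu^2.\]
Hence $V$ does not depend on $y$. It is continuous by elliptic regularity, and Lemma \ref{lm:BKP} for the sets $\{\pm V>0\}$ yields $\lambda_++\lambda_-\ge2$.

If the second claim fails, there are admissible $V_j$ with $D(V_j)\to2$ and $v_j\to0$ in $\nu_0$-measure. A weak limit point is a minimizer with zero trace. It is independent of $y$ and therefore zero, which contradicts the constraints.
\end{proof}

\section{Sign changes in relaxed Dirichlet problems}\label{sec:uniform}
The idea is to show that a solution which changes sign in a small ball grows at least linearly away from it. Proposition \ref{prop:FH} gives this for the geometric mean of the sizes of the two phases. A barrier then shows that one phase cannot be much smaller than the other, unless the growth is even faster. We keep track of an absorption term for later use.

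\begin{definition}
For $b\ge0$, let $\mathcal S_b$ be the set of $w\in W$ such that, for both signs,
\begin{equation}\label{eq:S}
\pm(w,\varphi)_W+b\int_{\{w\ne0\}}|w|^{p-1}\varphi\dd x\le\int\varphi\dd x\qquad\forall\varphi\in H^s(\R^d),\ 0\le\varphi\le w^\pm.
\end{equation}
\end{definition}

A solution of \eqref{eq:rel} with $|f|\le1$ belongs to $\mathcal S_0$, because these $\varphi$ lie in $W\cap L^2_\mu(\Omega)$. It belongs to $\mathcal S_b$ if $\mu\ge b|w|^{p-2}\dd x$ on $\{w\neq0\}$. The choice $\varphi=(\pm w-1)^+$ shows that $|w|\le1$ for $w\in\mathcal S_b$.

Let $w\in\mathcal S_b$ change sign in $B_\delta(x_0)$, let $U$ be its extension, and let $r\in[\delta,1]$. We set
\[V(X):=U((x_0,0)+rX),\qquad m_\pm(r):=\|V^\pm\|_\nu>0,\qquad m(r):=\|V\|_\nu.\]
These functions of $r$ are smooth. Constants in this section depend only on $d,s,p$. By \eqref{eq:ext} and \eqref{eq:S},
\begin{equation}\label{eq:Sr}
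\pm c_s\int y^a\nabla V\cdot\nabla\Phi\dd X\le r^{2s}\int_{\{v\ne0\}}(1-b|v|^{p-1})\varphi\dd x
\end{equation}
whenever $\varphi$ lies between zero and a multiple of $v^\pm$.

\begin{lemma}\label{lm:basic}
There is $C_1\ge(2sc_s)^{-1}$ such that $V^\pm\le C_1(m_\pm+r^{2s})$ in $B_2\times(0,1)$. Furthermore,
\begin{equation}\label{eq:dm}
r\,m_\pm m_\pm'\ge D(V^\pm)+\frac{r^{2s}}{c_s}\int\big(b(v^\pm)^p-v^\pm\big)\dd\nu_0.
\end{equation}
\end{lemma}
\begin{proof}
For $\Phi$ with bounded support, $\int y^a\nabla(y^{2s})\cdot\nabla\Phi\dd X=-2s\int\varphi\dd x$. Put $\tilde V:=\pm V+(2sc_s)^{-1}r^{2s}y^{2s}$. We use \eqref{eq:Sr} with $\Phi=\Psi\min(1,\tilde V^+/\epsilon)$, where $0\le\Psi\in C_c^\infty(\R^{d+1})$, and let $\epsilon\to0$. This gives $\int y^a\nabla\tilde V^+\cdot\nabla\Psi\dd X\le0$. So the even reflection of $\tilde V^+$ is a subsolution for the $A_2$-weight $|y|^a$, and the first claim follows from the local $L^2$--$L^\infty$ estimate for subsolutions \cite[Theorem 2.3.1]{FKS}.

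Since $rm_\pm m_\pm'=\int V^\pm X\cdot\nabla V^\pm\dd\nu$, inequality \eqref{eq:dm} is \eqref{eq:Sr} with $\Phi=V^\pm e^{-|X|^2/2}$.
\end{proof}

The following barrier is of the type used for the thin obstacle problem in \cite{CSS}. Let $h:=\sqrt{(1-s)/(2d)}<1$.

\begin{lemma}\label{lm:barrier}
Let $\eta>0$ and $q\ge-1$, and let $V\le\eta$ in $B_2\times(0,1)$. Then the following two conditions cannot both hold:
\begin{enumerate}
\item[(a)] $V\le(qh^{2s}-1)\eta$ on $B_2\times\{h\}$,
\item[(b)] $r^{2s}(1-b\eta^{p-1})+2sc_sq\eta\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume both. For $x_1\in B_1$, let $Z:=B_1(x_1)\times(0,h)$ and
\[\Psi:=\eta\big(4|x-x_1|^2-y^2/h^2+qy^{2s}\big).\]
Then $\operatorname{div}(y^a\nabla\Psi)=0$ by the choice of $h$, and $V\le\Psi$ on the top and on the lateral boundary of $Z$. The function $\Phi:=(V-\Psi)^+1_Z$ has $0\le\varphi\le v^+$. By \eqref{eq:Sr},
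\[c_s\int y^a|\nabla\Phi|^2\dd X\le\big(r^{2s}(1-b\eta^{p-1})+2sc_sq\eta\big)\int\varphi\dd x\le0.\]
Thus $v\le4\eta|x-x_1|^2$ a.e.\ in $B_1(x_1)$. Taking a countable dense set of points $x_1$ gives $v\le0$ a.e.\ in $B_1$. But $v$ changes sign in $B_1$.
\end{proof}

\begin{lemma}\label{lm:balance}
It holds $br^{2s}\le C(m+r^{2s})^{2-p}$. Moreover, there is $\theta=\theta(d,s)\in(0,1)$ such that
\[D(V)\le2m^2\quad\text{and}\quad r^{2s}\le\theta m\qquad\Longrightarrow\qquad m_+m_-\ge\theta m^2.\]
\end{lemma}
\begin{proof}
For $\eta=C_1(m+r^{2s})$ and $q=2h^{-2s}$, condition (a) holds. So (b) fails, which gives the first claim.

Suppose that the second claim fails for a sequence $\theta\to0$, with varying $w,b,x_0,r$. After passing to a subsequence and possibly replacing $w$ by $-w$, we have $m_+/m\to0$. By Lemma \ref{lm:H} we may assume that $V/m\to V_\infty$ in $L^2(\nu)$, where $V_\infty\le0$ and $\|V_\infty\|_\nu=1$. All these functions solve $\operatorname{div}(y^a\nabla V)=0$ in $\{y>0\}$. Hence the convergence is locally uniform there, and $V_\infty<0$ by the strong maximum principle. Take $\eta=C_1(m_++r^{2s})$ and $q=-1$. Then (b) holds by the choice of $C_1$, and (a) holds eventually because $\eta/m\to0$. This contradicts Lemma \ref{lm:barrier}.
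\end{proof}

We now define
\[Q:=\max(m_+m_-,\theta m^2),\qquad N:=(Q+r^{4s})^{1/2},\qquad\sigma:=br^{2s}N^{p-2}.\]
The function $N$ is Lipschitz on $[\delta,1]$ and comparable to $m+r^{2s}$.

\begin{proposition}\label{prop:ode}
On $[\delta,1]$ it holds $\sigma\le C$, $N\le C\omega(r)$, and
\begin{equation}\label{eq:ode}
rN'\ge(1+c\sigma)N-Cr^{2s}\qquad\text{a.e.}
\end{equation}
\end{proposition}
\begin{proof}
The bound on $\sigma$ is contained in Lemma \ref{lm:balance}. We claim that
\begin{equation}\label{eq:Q}
rQ'\ge(2+c\sigma)Q-Cr^{2s}N\qquad\text{a.e.}
\end{equation}
For $\Lambda_0\in[0,4]$ and $\Lambda\ge\Lambda_0$, Young's inequality gives
\begin{equation}\label{eq:young}
\Lambda Q-Cr^{2s}\sqrt{(1+\Lambda)Q}\ge\Lambda_0Q-C'r^{2s}N.
\end{equation}

First let $Q=m_+m_-$, so that $m_\pm\ge\theta m$. Put $\hat V:=V^+/m_+-V^-/m_-$ and $\Lambda:=D(\hat V)$. We multiply \eqref{eq:dm} by $m_\mp/m_\pm$ and add. With the trace bound and $br^{2s}Q^{p/2}\ge\sigma Q$, we get
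\[rQ'\ge\Lambda Q-Cr^{2s}\sqrt{(1+\Lambda)Q}+c\sigma Q\int|\hat v|^p\dd\nu_0.\]
Now \eqref{eq:Q} follows from Proposition \ref{prop:FH}. In its first alternative we use \eqref{eq:young} with $\Lambda_0=2+c_0$, together with $\sigma\le C$. In the second we use $\Lambda_0=2$.

Next let $Q=\theta m^2>m_+m_-$, and put $\Lambda:=2D(V)/m^2$. Adding the two inequalities \eqref{eq:dm} shows that $rQ'$ is at least the left-hand side of \eqref{eq:young}. By Lemma \ref{lm:balance}, either $\Lambda>4$ or $Q\le Cr^{2s}N$. We obtain \eqref{eq:Q} with $\Lambda_0=4$ or $\Lambda_0=0$, respectively.

Inequality \eqref{eq:ode} follows from \eqref{eq:Q}, because $2NN'\ge Q'$ and $Q\ge N^2-r^{2s}N$. In particular $(N/r)'\ge-Cr^{2s-2}$. Since $|U|\le1$, we have $N(1)\le C$, and therefore
\[N(r)\le Cr+Cr\int_r^1t^{2s-2}\dd t\le C\omega(r).\qedhere\]
\end{proof}

\begin{theorem}\label{tm:uniform}
Let $\mu\in\M$ and $f\in L^\infty(\Omega)$, and let $w$ solve \eqref{eq:rel}. If $w$ changes sign in a ball $B\subset\R^d$ of radius $\delta\le1$, then
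\[\|w\|_{L^\infty(B)}\le C\|f\|_{L^\infty(\Omega)}\,\omega(\delta),\]
where $C$ depends only on $d$ and $s$.
\end{theorem}
\begin{proof}
We may assume $\|f\|_{L^\infty}=1$, so that $w\in\mathcal S_0$. This set does not depend on $p$, and we take $p=\frac12$. Lemma \ref{lm:basic} gives $|w|\le CN(\delta)$ a.e.\ in $B$, and Proposition \ref{prop:ode} applies.
\end{proof}

\begin{remark}
The theorem fails for $s=1$. Let $\Omega$ be the unit disc and let $\mu$ be infinite on the boundary of a quarter disc, with $f=-1$ inside the quarter and $f=1$ outside. Then $w$ changes sign in every ball around the origin, but $w^+$ grows like $|x|^{2/3}$.
\end{remark}

\section{Separation of phases in a minimization problem}\label{sec:sep}
We turn to problem \eqref{eq:P}. Local solutions are understood with respect to the norm of $W$. If $F$ is differentiable at a local solution $\bar w$, then the variations $\bar w+t\varphi$ and dominated convergence give
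\begin{equation}\label{eq:EL}
\alpha(\bar w,\varphi)_W+\beta p\int_{\{\bar w\ne0\}}|\bar w|^{p-2}\bar w\varphi\dd x=-\langle F'(\bar w),\varphi\rangle_W\qquad\forall\varphi\in W,\ |\varphi|\le|\bar w|.
\end{equation}
We also consider arbitrary solutions $w\in W\cap L^2_\mu(\Omega)$ of
\begin{equation}\label{eq:oc}
\alpha(w,v)_W+\beta\int_\Omega wv\dd\mu=-\langle F'(w),v\rangle_W\qquad\forall v\in W\cap L_\mu^2(\Omega).
\end{equation}

\begin{theorem}\label{tm:sep}
Let $2s+p\le2$. Let $w$ be a local solution of \eqref{eq:P}, or a solution of \eqref{eq:oc} for some $\mu\in\M$ with $\mu\ge p|w|^{p-2}\dd x$ on $\{w\ne0\}$. Assume that $F$ is differentiable at $w$ with $\|F'(w)\|_{L^\infty(\Omega)}\le M$. If $w$ changes sign in a ball of radius $\delta\le1$ in $\R^d$, then
\[\frac{\beta\alpha^{1-p}}{M^{2-p}}\le C(d,s,p)\cdot\begin{cases}
\delta^{2s(1-p)}&\text{if }s<\frac12,\\
\delta^{1-p}\log^{2-p}(2/\delta)&\text{if }s=\frac12,\\
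\delta^{2-2s-p}&\text{if }s>\frac12,\ 2s+p<2,\\
1/\log(2/\delta)&\text{if }2s+p=2.\end{cases}\]
In particular, the supports of $w^+$ and $w^-$ have positive distance.
\end{theorem}
\begin{proof}
In both cases $\alpha w/M\in\mathcal S_b$ with $b=p\beta\alpha^{1-p}M^{p-2}$. Proposition \ref{prop:ode} at $r=\delta$ gives $b\delta^{2s}\le C\omega(\delta)^{2-p}$. This proves the first three cases, and $b\le C$ in the last one. If $2s+p=2$, then $s>\frac12$ and $N\le Cr$, so $\sigma N/r=b(N/r)^{p-1}\ge cb$. By \eqref{eq:ode},
\[(N/r)'\ge\frac{cb}{r}-Cr^{2s-2}.\]
Integration over $[\delta,1]$ yields $b\log(1/\delta)\le C$.
\end{proof}

The remaining results rely on a regularity lemma. Let $\mathcal C^\kappa_{\rm loc}(\Omega)$ be the space of continuous functions with $|u(x+z)+u(x-z)-2u(x)|\le C|z|^\kappa$ locally in $\Omega$. It equals $C^{0,\kappa}_{\rm loc}$ for $\kappa<1$ and $C^{1,\kappa-1}_{\rm loc}$ for $\kappa>1$. For non-negative minimizers, this exponent was found in \cite{Y}.

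\begin{lemma}\label{lm:zyg}
Let $u\in W$ satisfy $\|u\|_{L^\infty}\le M$ and
\[\E(u,\varphi)+\tfrac12\E(\varphi)+M\int|\varphi|^p\dd x\ge0\]
for all $\varphi\in C_c^\infty(\Omega)$ with $|\varphi|\le1$ and $\|\varphi\|_W\le1/M$. Then $u\in\mathcal C^\kappa_{\rm loc}(\Omega)$, with local bounds that depend on $u$ only through $M$.
\end{lemma}
\begin{proof}
Let $\psi\in C_c^\infty(B_1)$, let $r$ be small and $B_r(x)\subset\Omega$. The choice $\varphi=\pm r^\kappa\psi((x-\cdot)/r)$ and the identity $\kappa p=2\kappa-2s$ give
\begin{equation}\label{eq:test}
\big|\E\big(u,\psi((x-\cdot)/r)\big)\big|\le C_\psi r^{d+\kappa-2s}.
\end{equation}
Let $G$ be the fundamental solution of $A$, which is a multiple of $|x|^{2s-d}$ or of $\log|x|$. Let $\chi\in C_c^\infty(B_1)$ equal one near the origin. The function $\phi:=A((1-\chi)G)=\delta_0-A(\chi G)$ is smooth, has integral one, and all its derivatives are integrable. With $\phi_r:=r^{-d}\phi(\cdot/r)$ we have
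\[\phi_r-\phi_{r/2}=A\big(r^{2s-d}\Theta(\cdot/r)\big),\qquad\Theta:=2^{d-2s}(\chi G)(2\,\cdot)-\chi G\in C_c^\infty(B_1).\]
Applying \eqref{eq:test} to $\Theta$ and its second derivatives yields $|\nabla^k(u*\phi_r-u*\phi_{r/2})(x)|\le Cr^{\kappa-k}$ for $k=0,2$. We sum over dyadic $r\le r_0$. The second difference of $u$ with step $z$ is then at most $C|z|^2+C\sum_r\min(r^\kappa,|z|^2r^{\kappa-2})\le C|z|^\kappa$.
\end{proof}

Next we show that the threshold and the powers in Theorem \ref{tm:sep} are optimal.

\begin{proposition}\label{prop:sharp}
Let $\alpha=1$, $s\ne\frac12$ and $2s+p\neq2$. For all small $\beta$ there is a smooth $f$, bounded uniformly in $\beta$, such that every global solution $w$ of \eqref{eq:P} with $F(w)=-\int_\Omega fw\dd x$ has the following property.
\begin{enumerate}
\item[(i)] If $2s+p>2$, then $w$ has a zero in $\Omega$ at which $\nabla w\ne0$.
\item[(ii)] If $2s+p<2$, then $w$ changes sign in a ball of radius $C\beta^{1/(2-2s-p)}$ for $s>\frac12$, and of radius $C\beta^{1/(2s(1-p))}$ for $s<\frac12$.
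\end{enumerate}
\end{proposition}
\begin{proof}
Let $w_0\in C_c^\infty(\Omega)$ and $f:=w_0+Aw_0$. Write $w=w_0+\epsilon u$ with $\epsilon:=\beta^{1/(2-p)}$. By minimality,
\[\tfrac12\|u\|_W^2\le\tfrac12\|u+\varphi\|_W^2+\int|\varphi|^p\dd x\qquad\forall\varphi\in W.\]
For $u_k:=(\pm u-k)^+$, $k\ge0$, this gives $\|u_k\|_W^2\le2\int u_k^p\dd x$. With an embedding $W\hookrightarrow L^q$, $q>2$, we obtain
\[(l-k)^q\,|\{u_l>0\}|\le C|\{u_k>0\}|^{(q-p)/(2-p)}\qquad\text{for }l>k.\]
Stampacchia's lemma yields $|u|\le C$. By Lemma \ref{lm:zyg}, $u$ is bounded in $\mathcal C^\kappa_{\rm loc}(\Omega)$, independently of $\beta$ and $w_0$.

Assume $0\in\Omega$ and let $\zeta\in C_c^\infty(\Omega)$ equal one near $0$. For small $\beta$, the function $g:=x_1+\epsilon u$ has a zero $z$ close to $0$. If $s>\frac12$, take $w_0=\zeta x_1$, so that $w=g$ near $0$. For $\kappa>1$ we get $\partial_1w(z)>0$. For $\kappa<1$ we get $\pm w(z\pm\ell e_1)\ge\ell-C\epsilon\ell^\kappa$, which is positive if $\ell$ is a large multiple of $\beta^{1/(2-2s-p)}$.

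If $s<\frac12$, let $\ell$ be a large multiple of $\beta^{1/(2s(1-p))}$, and take $w_0=\zeta\,(x_1+\ell^{2s}\sin(x_1/\ell))$. Then $f$ is uniformly bounded. In $B_{2\pi\ell}(z)$ we have $|g|\le2\pi\ell+C\epsilon\ell^\kappa<\ell^{2s}$. So $w=g+\ell^{2s}\sin(x_1/\ell)$ changes sign there.
\end{proof}

In the last two sections we make the following assumption.

\begin{assumption}\label{ass}
It holds $F(w)=\frac\tau2\|w\|_{L^2}^2+F_0(w)$ with $\tau\ge0$ and a weakly lower semicontinuous $F_0\in C^2(W)$. Uniformly for $w$ in bounded subsets of $W$, the derivative $F_0'(w)$ is bounded in $L^\infty(\Omega)\cap W^{1,\infty}_{\rm loc}(\Omega)$, and $F_0''(w)[\varphi,\varphi]\le C\|\varphi\|_{L^1}^2$.
\end{assumption}

This covers $\frac12\|w-w_d\|_{L^2}^2$ with Lipschitz $w_d$, and hence all functionals in the examples of \cite{L}. It also covers $\frac12\|(-\Delta)^{-1}w-y_d\|_{L^2}^2$ with Dirichlet conditions, $d\le3$ and $y_d\in L^\infty(\Omega)$.

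Under Assumption \ref{ass}, testing \eqref{eq:EL} with $(\pm\bar w-k)^+$ shows that every local solution is bounded. Lemma \ref{lm:zyg} then gives
\begin{equation}\label{eq:optreg}
\bar w\in L^\infty(\Omega)\cap\mathcal C^\kappa_{\rm loc}(\Omega).
\end{equation}

\section{Regularity at two-phase points}\label{sec:reg}
Let $2s+p>2$, so that $1<\kappa<2s$, and let $\bar w$ be a local solution. By rescaling $w$ and the objective we may take $\alpha=\beta=1$. Constants may now depend on $\bar w$.

For a $C^1$ function $u$, let $\Gamma^\pm:=\partial\{\pm u>0\}$. The points of $\Gamma^+\cap\Gamma^-$ are called \emph{two-phase points}. Such a point is \emph{regular} if it has a neighbourhood in which $\partial_eu\ge0$ for all $e$ in some non-empty open cone. The other two-phase points form a closed set $\Sigma(u)$, on which $\nabla u=0$.

Fix $x_0\in\Omega$, $R\le1$ and $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $B_{2R}(x_0)$. Put $u:=\zeta\bar w\in C^{1,\kappa-1}(\R^d)$. By \eqref{eq:EL}, the function $Au+p|u|^{p-2}u$ agrees with a Lipschitz function in $B_R(x_0)\cap\{u\ne0\}$, and so $u$ is $C^2$ there. With $M_r(z):=|\nabla u(z)|+r^{\kappa-1}$ we have $|\nabla u|\le CM_r(z)$ in $B_r(z)$ for all $r>0$.

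\begin{lemma}\label{lm:nd}
For $z\in\Gamma^\pm\cap B_{R/2}(x_0)$ and $r\le R/2$,
\[\sup_{B_r(z)}u^\pm+r|\nabla u(z)|\ge cr^\kappa\qquad\text{and}\qquad\avg_{B_r(z)}|\nabla u|\ge cM_r(z).\]
\end{lemma}
\begin{proof}
Let $z\in\Gamma^+$, and suppose that the first left-hand side is at most $\eta:=\epsilon r^\kappa$ with $\epsilon\le1$. Choose $x_1\in B_{r/2}(z)$ with $u(x_1)>0$. Let $\bar x$ maximize $u-16\eta|x-x_1|^2/r^2$ on $\overline{B_{r/2}(x_1)}$. Then $0<u(\bar x)\le\eta$ and $|\bar x-x_1|<r/4$. We estimate $u$ by the paraboloid in $B_{r/4}(\bar x)$, and by $C|x-z|M_{|x-z|}(z)$ outside. This gives $Au(\bar x)\ge-Cr^{\kappa-2s}$. The equation gives $Au(\bar x)\le C-p\epsilon^{p-1}r^{\kappa-2s}$. Hence $\epsilon\ge c$.

It follows that $\sup_{B_{r/2}(z)}|\nabla u|\ge cM_r(z)$. By the H\"older continuity of $\nabla u$, half of this bound holds on a ball of radius $cr$.
\end{proof}

The next inequality comes from the second variation of smoothed problems. The nonlinearity does not appear in it.

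\begin{lemma}\label{lm:key}
There is $L\ge0$ such that for all $e\in\R^d$ and all Lipschitz functions $\eta$ supported in $B_R(x_0)$, the derivative $v:=\partial_eu$ satisfies
\begin{multline}\label{eq:key}
\iint\eta(x)^2v^-(x)v^+(\xi)K(x-\xi)\dd x\dd\xi\\
\le\frac12\iint v^-(x)v^-(\xi)(\eta(x)-\eta(\xi))^2K(x-\xi)\dd x\dd\xi+L|e|\int\eta^2v^-\dd x.
\end{multline}
\end{lemma}
\begin{proof}
On a closed ball around $\bar w$ in which $\bar w$ is optimal, let $w_\epsilon$ minimize
\[F(w)+\frac12\|w\|_W^2+\int_\Omega(w^2+\epsilon^2)^{p/2}\dd x+\iint e^{-|x-\xi|^2}(w-\bar w)(x)(w-\bar w)(\xi)\dd x\dd\xi.\]
The last term is weakly continuous and positive for $w\ne\bar w$. Thus $\bar w$ is the only weak limit point as $\epsilon\to0$. Convergence of the minimal values gives convergence of the norms, so $w_\epsilon\to\bar w$ in $W$. For small $\epsilon$ the constraint is inactive, and
\[Aw_\epsilon+g_\epsilon(w_\epsilon)=f_\epsilon\ \text{ in }\Omega,\qquad
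\mathcal Q(\psi):=\E(\psi)+\int g_\epsilon'(w_\epsilon)\psi^2\dd x\ge-C\|\psi\|_{L^1}^2\quad\forall\psi\in W.\]
Here $g_\epsilon(t)=(1+\tau)t+pt(t^2+\epsilon^2)^{p/2-1}$, and $f_\epsilon$ is bounded in $L^\infty\cap W^{1,\infty}_{\rm loc}$. Testing with truncations bounds $w_\epsilon$ in $L^\infty$. The function $(t^2+\epsilon^2)^{p/2}$ is $p$-H\"older continuous with constant one, so Lemma \ref{lm:zyg} applies uniformly in $\epsilon$. Hence $u_\epsilon:=\zeta w_\epsilon\to u$ in $C^1(\R^d)$. Moreover, $u_\epsilon\in C^2(\R^d)$ by Schauder estimates.

In $B_R(x_0)$, the function $u_\epsilon$ solves the same equation with right-hand side $\tilde f_\epsilon=f_\epsilon-A((1-\zeta)w_\epsilon)$, which is uniformly Lipschitz. We differentiate this equation in the direction $e$ and test with $\eta^2v^-$, where for the moment $v=\partial_eu_\epsilon$. The left-hand side of \eqref{eq:key} equals $-\E(v^+,\eta^2v^-)$. The double integral on the right, with its factor $\frac12$, equals $\E(\eta v^-)-\E(v^-,\eta^2v^-)$. So the first minus the second is
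\[-\mathcal Q(\eta v^-)-\int\partial_e\tilde f_\epsilon\,\eta^2v^-\dd x\le C\Big(\int|\eta|v^-\dd x\Big)^2+C|e|\int\eta^2v^-\dd x\le L|e|\int\eta^2v^-\dd x.\]
The last step uses the Cauchy--Schwarz inequality and $|v|\le C|e|$. We let $\epsilon\to0$, using Fatou's lemma on the left of \eqref{eq:key} and dominated convergence on the right.
\end{proof}

\begin{lemma}\label{lm:dg}
There is $\epsilon_0=\epsilon_0(d,s)>0$ with the following property. Let $v$ be continuous and satisfy \eqref{eq:key} for all Lipschitz $\eta$ supported in $B:=B_r(z)$. If
\begin{equation}\label{eq:small}
L|e|r^{2s}+\sup_Bv^-+r^{2s}\int_{\R^d\setminus B}\frac{v^-(\xi)}{|\xi-z|^{d+2s}}\dd\xi<\epsilon_0\avg_Bv^+,
\end{equation}
then $v\ge0$ in $B_{r/2}(z)$.
\end{lemma}
\begin{proof}
By scaling, let $B=B_1$ and $\avg_Bv^+=1$. Let $\rho_j:=\frac12+2^{-j-2}$, $B^j:=B_{\rho_j}$ and $I_j:=\int_{B^j}v^-\dd x$. Choose $0\le\eta\le1$ with $|\nabla\eta|\le C2^j$, equal to one on $B^{j+1}$ and zero for $|x|\ge(\rho_j+\rho_{j+1})/2$. The left-hand side of \eqref{eq:key} is at least $c_1\int\eta^2v^-\dd x$ with $c_1=c_1(d,s)>0$.

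On the right-hand side, the pairs $(x,\xi)\in B^j\times B^j$ contribute at most
\[C4^j\iint_{B^j\times B^j}\frac{v^-(x)v^-(\xi)}{|x-\xi|^{d+2s-2}}\dd x\dd\xi\le C4^jI_j^{1+q},\qquad q:=\frac{2-2s}d,\]
because $v^-\le1$ in $B_1$. For $i<j$, the set $B^i\setminus B^{i+1}$ has distance at least $c2^{-i}$ from the support of $\eta$. So all other terms together are at most
\[C\Big(\epsilon_0+\sum_{i<j}2^{i(d+2s)}I_i\Big)\int\eta^2v^-\dd x.\]
Let $\Lambda:=\max(2^{d+3},4^{1/q})$. We show by induction that $I_j\le|B_1|\epsilon_0\Lambda^{-j}$, which is true for $j=0$. If it holds up to $j$ and $\epsilon_0$ is small, the last display is absorbed by the left-hand side. Then $I_{j+1}\le C4^jI_j^{1+q}\le C\epsilon_0^qI_j\le I_j/\Lambda$. Thus $v^-=0$ in $B_{1/2}$.
\end{proof}

We iterate this lemma and control the tails as in \cite{S}.

\begin{proposition}\label{prop:c1a}
Let $x_0$ be a regular two-phase point. After a rotation there are $\vartheta>0$ and functions $g_-\le g_+$ of class $C^{1,\vartheta}$ such that, near $x_0$,
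\begin{equation}\label{eq:graphs}
\{u>0\}=\{x_d>g_+(x_1,\dots,x_{d-1})\},\qquad\{u<0\}=\{x_d<g_-(x_1,\dots,x_{d-1})\}.
\end{equation}
\end{proposition}
\begin{proof}
After a rotation, $|\nabla u|\le\Lambda\partial_du$ in some ball $B_{2r_0}(x_0)$ with $r_0\le R/2$. Monotonicity along a cone gives \eqref{eq:graphs} with Lipschitz functions $g_\pm$.

Let $z\in(\Gamma^+\cup\Gamma^-)\cap B_{r_0}(x_0)$, $i<d$ and $r_k:=2^{-k}r_0$. We construct nested intervals $[l_k,h_k]$ of length $o_k:=2\Lambda\,2^{-\vartheta(k-k_0)^+}$ with
\[l_k\partial_du\le\partial_iu\le h_k\partial_du\qquad\text{in }B_{r_k}(z).\]
For $k\le k_0$ we take $[-\Lambda,\Lambda]$. Let the intervals be known up to some $k\ge k_0$. The functions $\partial_iu-l_k\partial_du$ and $h_k\partial_du-\partial_iu$ have sum $o_k\partial_du$. So one of them has mean at least $\frac12o_k\avg_{B_{r_k}(z)}\partial_du$ over $B_{r_k}(z)$. We treat the first, as the second is symmetric. Put
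\[v:=\partial_iu-(l_k+\epsilon o_k)\partial_du,\qquad\epsilon:=1-2^{-\vartheta}\le\tfrac14,\qquad M:=M_{r_k}(z).\]
By Lemma \ref{lm:nd}, $\avg_{B_{r_k}(z)}v^+\ge c\,o_kM$. For $0\le n\le k$ we have $l_k-l_{k-n}\le o_{k-n}-o_k$, and hence
\[v^-\le C(2^{\vartheta n}-1+\epsilon)\,2^{n(\kappa-1)}o_kM\qquad\text{in }B_{r_{k-n}}(z).\]
Outside $B_{r_0}(z)$ we use $|v|\le C$. Since $M\ge r_k^{\kappa-1}$, the left-hand side of \eqref{eq:small} for $r=r_k$ is at most
\[C\,o_kM\Big(\sum_{n\ge0}2^{-n(2s+1-\kappa)}(2^{\vartheta n}-1+\epsilon)+2^{-k(2s+1-\kappa-\vartheta)}\Big).\]
The bracket is small if $\vartheta$ is small and $k_0$ is large, independently of $z$. Lemma \ref{lm:dg} gives $v\ge0$ in $B_{r_{k+1}}(z)$. So we can take $l_{k+1}:=l_k+\epsilon o_k$ and $h_{k+1}:=h_k$.

Let $n_i(z):=\lim_kl_k$ and $n_d(z):=1$. Then $|\nabla u-n(z)\partial_du|\le Cr^\vartheta\partial_du$ in $B_r(z)$ for $r\le r_0$. So $u$ is non-decreasing there in all directions $e$ with $e\cdot n(z)>Cr^\vartheta|e|$. For $z\in\Gamma^\pm$ this shows $|(x-z)\cdot n(z)|\le Cr^{1+\vartheta}$ on $\Gamma^\pm\cap B_r(z)$. Hence $g_\pm\in C^{1,\vartheta}$.
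\end{proof}

It remains to estimate $\Sigma$. At a point $z$ where $u$ and $\nabla u$ vanish, the functions $u_r:=r^{-\kappa}u(z+r\,\cdot)$ are bounded in $C^{1,\kappa-1}_{\rm loc}$, and $|\nabla u_r(x)|\le C|x|^{\kappa-1}$. Their limits in $C^1_{\rm loc}$ along sequences $r\to0$ are called blow-ups. Let $\mathcal G$ be the set of functions obtained from $u$ by a blow-up at $x_0$, followed by finitely many further blow-ups.

Rescaling multiplies $L$ by $r^{2s+1-\kappa}$ and bounded forces by $r^{2s-\kappa}$. So every $\tilde u\in\mathcal G$ satisfies \eqref{eq:key} with $L=0$, and
\begin{equation}\label{eq:min}
\E(\tilde u,\varphi)+\tfrac12\E(\varphi)+\int\big(|\tilde u+\varphi|^p-|\tilde u|^p\big)\dd x\ge0.
\end{equation}
This follows first for $\varphi\in C_c^\infty(\R^d)$, where $\E(\tilde u,\varphi)=\int\tilde uA\varphi\dd x$, and then by density for all $\varphi\in H^s(\R^d)$ with compact support. The proof of Lemma \ref{lm:nd} therefore applies to $\tilde u$ as well.

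\begin{lemma}\label{lm:blow}
\begin{enumerate}
\item[(i)] Let $u_j\to u_\infty$ be a blow-up sequence of $u$ at $x_0$, or of an element of $\mathcal G$. If $z_j\in\Sigma(u_j)$ and $z_j\to z$, then $z\in\Sigma(u_\infty)$.
\item[(ii)] Every blow-up of an element of $\mathcal G$ is homogeneous of degree $\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The bounds of Lemma \ref{lm:nd} pass to the limit for both signs, so $z$ is a two-phase point of $u_\infty$. Suppose that it is regular, and choose a basis of $\R^d$ inside the corresponding cone. For each basis vector $e$ we have $\partial_eu_\infty\ge c|\nabla u_\infty|$ near $z$. The left-hand side of \eqref{eq:small} for this derivative is $O(r^{2s})$, while the right-hand side is at least $cr^{\kappa-1}$. Thus \eqref{eq:small} holds for some $r$, and then also for $\partial_eu_j$ with large $j$. By Lemma \ref{lm:dg}, $z_j$ is regular, a contradiction.

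(ii) We use the argument of Weiss \cite{We}, see also \cite{Wu}. Let the blow-up be taken at the origin, and let $U_r$ be the extension of $\tilde u_r$. By \eqref{eq:ext} and \eqref{eq:min}, $U_r$ minimizes
\[J(V):=\frac{c_s}2\int_{B_1^+}y^a|\nabla V|^2\dd X+\int_{B_1}|v|^p\dd x\]
among functions with its values on the half-sphere $S$. Let $Z_r$ be the $\kappa$-homogeneous function with these values, and let $E(r):=J(U_r)-\frac{c_s\kappa}2\int_Sy^aU_r^2$. Differentiation and polar coordinates give, for a.e.\ $r$,
\[rE'(r)=(d+\kappa p)\big(J(Z_r)-J(U_r)\big)+\frac{c_s}2\int_Sy^a(X\cdot\nabla U_r-\kappa U_r)^2.\]
Both terms are non-negative, and $E$ is bounded below because $|U_r|\le C|X|^\kappa$. So the integral of the last term against $\mathrm dr/r$ is finite near zero. Hence every limit of $U_r$ satisfies $X\cdot\nabla U=\kappa U$.
\end{proof}

\begin{theorem}\label{tm:reg}
Let $2s+p>2$, let Assumption \ref{ass} hold, and let $\bar w$ be a local solution of \eqref{eq:P}. Then $\bar w\in C^{1,\kappa-1}_{\rm loc}(\Omega)$. There is a relatively closed set $\Sigma\subset\Omega$, of Hausdorff dimension at most $d-2$ and empty for $d=1$, with the following property. Near every point of
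\[\Omega\cap\partial\{\bar w>0\}\cap\partial\{\bar w<0\}\setminus\Sigma,\]
both boundaries are $C^{1,\vartheta}$ graphs as in \eqref{eq:graphs}, for some $\vartheta>0$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the set of two-phase points in $\Omega$ that are not regular. By \eqref{eq:optreg} and Proposition \ref{prop:c1a}, only its size has to be estimated. We use Federer's dimension reduction, see \cite[Chapter 11]{G}. Suppose that $\mathcal H^t(\Sigma)>0$ for some $t\ge0$ with $t>d-2$.

At $\mathcal H^t$-almost every point of a set, its Hausdorff content $\mathcal H^t_\infty$ has positive upper density. By Lemma \ref{lm:blow}(i), a suitable blow-up at such a point again has a singular set of positive $\mathcal H^t$-measure. Two such steps give a homogeneous $\tilde u\in\mathcal G$ with $\mathcal H^t(\Sigma(\tilde u))>0$.

If the subspace of directions in which $\tilde u$ is constant has dimension at most $d-2$, we blow up at a density point $z$ outside this subspace. The limit is homogeneous, and by Euler's identity it is also constant in the direction $z$. After finitely many steps we reach a function $c_+((x\cdot e)^+)^\kappa+c_-((x\cdot e)^-)^\kappa$ with non-empty singular set. It has two-phase points only if $c_+c_-<0$. But then it is monotone along an open half-space of directions, and all its two-phase points are regular. This is a contradiction.
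\end{proof}

\section{The capacitary measure in the optimality system}\label{sec:mu}
Now $s,p\in(0,1)$ are arbitrary again. Let $\bar w$ be a local solution, and let $\epsilon_k\searrow0$. As in \cite{AW,L}, let $w_k$ minimize
\[F(w)+\frac\alpha2\|w\|_W^2+\beta\int_\Omega\psi_k(w)\dd x+\frac12\|w-\bar w\|_{L^2}^2\]
on a small closed ball around $\bar w$. Here $\psi_k(t)=|t|^p$ for $|t|\ge\epsilon_k$, and $\psi_k'(t)=p\epsilon_k^{p-2}t$ otherwise. The associated measures are
\[\mu_k:=p\min(\epsilon_k^{p-2},|w_k|^{p-2})\dd x.\]
By \cite[Lemma 5.1]{AW}, $w_k\to\bar w$ in $W$. Under Assumption \ref{ass}, testing with truncations bounds $w_k$ in $L^\infty$ for large $k$. Lemma \ref{lm:zyg} then shows that the convergence is locally uniform in $\Omega$.

Let $O:=\{x\in\Omega:\bar w(x)\ne0\}$ and $Z:=\Omega\setminus O$.

\begin{lemma}\label{lm:qe}
Let Assumption \ref{ass} hold. If $v\in W$ vanishes a.e.\ on $Z$ and $\int_Ov^2|\bar w|^{p-2}\dd x<\infty$, then $v=0$ quasi everywhere on $Z$.
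\end{lemma}
\begin{proof}
We first recall that if $Y$ is closed and $\int v^2\dist(\cdot,Y)^{-2s}\dd x<\infty$, then $v=0$ q.e.\ on $Y$. Indeed, $\chi_t:=\min(1,(2-\dist(\cdot,Y)/t)^+)$ satisfies
\[\int(\chi_t(x)-\chi_t(\xi))^2K(x-\xi)\dd x\le C\dist(\xi,Y)^{-2s}.\]
So $(1-\chi_t)v$ is bounded in $W$ and converges weakly to $v$ as $t\to0$. The functions that vanish q.e.\ on $Y$ form a closed subspace, which proves the claim.

We apply this locally, after multiplying $v$ by a cut-off function. Since $\kappa(2-p)=2s$, it suffices to have $|\bar w|\le C\dist(\cdot,Y)^\kappa$. For $\kappa<1$ this holds with $Y=Z$ by \eqref{eq:optreg}. For $\kappa=1$, Theorem \ref{tm:sep} shows that $\bar w$ has one sign in small balls. Thus $|\bar w(z+x)|\le|\bar w(z+x)+\bar w(z-x)|\le C|x|$ for $z\in Z$ and small $x$, and we can again take $Y=Z$.

For $\kappa>1$ we can take $Y=Z\cap\{\nabla\bar w=0\}$. Near any other point, $Z$ is a $C^1$ hypersurface, and $\int v^2\dist(\cdot,Z)^{p-2}\dd x$ is locally finite. As $s>\frac12$ and $p-2<-1$, the trace of $v$ on this hypersurface vanishes. The fractional Hardy inequality \cite[Sections 1.4.4 and 1.5.1]{Gr} then makes $\int v^2\dist(\cdot,Z)^{-2s}\dd x$ locally finite, and the first paragraph applies.
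\end{proof}

\begin{theorem}\label{tm:mu}
Let $s,p\in(0,1)$, let Assumption \ref{ass} hold, and let $\bar w$ be a local solution of \eqref{eq:P}. Define
\[\bar\mu(B):=\begin{cases}\displaystyle p\int_{B\cap O}|\bar w|^{p-2}\dd x&\text{if }\caps(B\cap Z)=0,\\[1ex] \infty&\text{if }\caps(B\cap Z)>0.\end{cases}\]
Then $\bar\mu\in\M$, the whole sequence $(\mu_k)$ $\gamma$-converges to $\bar\mu$, and $\bar w$ solves \eqref{eq:oc} with $\mu=\bar\mu$. The solution $\bar z$ of \eqref{eq:rel} with $\mu=\bar\mu$ and $f=1$ satisfies $\{\bar z=0\}=\{\bar w=0\}$ up to a set of capacity zero.
\end{theorem}
\begin{proof}
The measure is a Radon measure on the open set $O$, and sets of capacity zero are quasi open. Hence $\bar\mu\in\M$.

Let $W_c$ consist of the functions in $W$ with compact support in $O$. We show that it is dense in $W\cap L^2_{\bar\mu}(\Omega)$. A non-negative element $v$ of this space vanishes q.e.\ outside $O$. By \cite[Theorem 10.1.1]{AH}, it is therefore a limit in $W$ of functions $\varphi_j\in C_c^\infty(O)$. Then $\min(v,\varphi_j^+)\in W_c$ converges to $v$ weakly in $W$ and strongly in $L^2_{\bar\mu}(\Omega)$, which proves density.

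Let $z_k$ solve \eqref{eq:rel} for $\mu_k$ and some $f\in W^*$. Then $\|z_k\|_W^2+\int z_k^2\dd\mu_k$ is bounded. Let $z$ be a weak limit point. The densities of $\mu_k$ tend to $p|\bar w|^{p-2}$ locally uniformly in $O$, and to $\infty$ on $Z$. Fatou's lemma and Lemma \ref{lm:qe} give $z\in L^2_{\bar\mu}(\Omega)$. We can pass to the limit in \eqref{eq:rel} for test functions in $W_c$. By density, $z$ is the unique solution for $\bar\mu$. This proves the $\gamma$-convergence. In the same way, \eqref{eq:EL} for $\varphi\in C_c^\infty(O)$ extends to $W_c$ and then gives \eqref{eq:oc}.

Finally, $0\le\bar z\le1$, and $\bar z=0$ q.e.\ on $Z$. In $O$, the equation $A\bar z+(1+p|\bar w|^{p-2})\bar z=1$ holds pointwise by interior regularity. At a zero of $\bar z$ in $O$ we would have $A\bar z\le0$, which is impossible.
\end{proof}

By \eqref{eq:EL}, the multiplier $\bar\lambda$ of \cite{AW,L} equals $p|\bar w|^{p-2}\bar w$ in $O$. So under Assumption \ref{ass}, the measures of \cite[Theorems 4.2 and 4.3]{L} coincide on all of $\Omega$ whenever the second one is defined.

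\end{document}
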